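# Higher order mean squared error of double kernel local linear quantile regression

Claude

*Autonomous unpublished manuscript*

**Summary.** The double kernel local linear quantile estimator has a bandwidth $h$ for the covariate and a bandwidth $\sigma$ for the response. At $\sigma=0$ it is the non-smooth check function estimator. We show that its actual bias and rescaled variance are nevertheless smooth functions of $h$, $\sigma$ and $(nh)^{-1/2}$, down to $\sigma=0$, apart from errors exponentially small in $nh$. This holds for mildly truncated local polynomial fits of any degree, given smooth positive densities and a compactly supported covariate kernel satisfying a non-lattice condition. With unlimited smoothness and kernel moments, the mean squared error therefore expands to all orders, with no relation imposed between the bandwidths. For the local linear fit we find the term of order $(nh)^{-2}$, correct the leading bias in the theorem of Jones and Yu, and determine the gain from the second kernel. For the uniform covariate kernel, paired with a regular compactly supported response kernel, one more term appears, and only at rational quantile levels.

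*Keywords:* Asymptotic expansion; Bandwidth selection; Check function; Convolution smoothing; Lattice effect

## 1. Introduction

*Quantile regression* (Koenker and Bassett, 1978) is made nonparametric by minimising a kernel-weighted check function over local lines (Fan *et al.*, 1994, Yu and Jones, 1998). Jones and Yu (2007) smoothed the check function with a second kernel. Their main theorem, whose proof is given in outline, approximates the mean squared error (MSE) of the resulting estimator. It includes a variance reduction of order $\sigma/(nh)$, like that of Azzalini (1981) for a single sample. This paper replaces the approximation by an expansion of the actual MSE that is uniform in small $\sigma\ge0$.

In linear models, the same smoothing has since been studied by Kaplan and Sun (2017), Fernandes *et al.* (2021) and He *et al.* (2023). Fernandes *et al.* expand the variance of the leading term of a Bahadur representation, assuming $\sigma\gg(\log n/n)^{1/3}$. The local analogue of that range excludes the best $\sigma$ found in Section 3.3.

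Finer results are available without the second kernel. De Angelis *et al.* (1993) give Edgeworth approximations for $L_1$ regression, allowing for lattice effects. Portnoy (2012) approximates the density of a regression quantile with relative error $O(n^{-1/2}\log^{3/2}n)$. Franguridi *et al.* (2020) obtain a bias formula of order $1/n$ from a stochastic expansion, and Lee *et al.* (2017) treat the MSE by a generalised function heuristic. The closest result for actual moments is that of Mammen *et al.* (2019). For the truncated local *constant* fit, under a non-lattice condition on the kernel, they match the conditional second moment to that of the linear approximation within $(nh)^{-2}$ times a power of $\log n$. Our results allow any degree and every small $\sigma$, identify the $(nh)^{-2}$ term for the local linear fit, and continue beyond it.

Section 2 defines the estimators. Section 3 covers the earlier approximation (Section 3.1), the new theory (Section 3.2), the choice of $\sigma$ (Section 3.3) and the uniform kernel (Section 3.4). Limitations are noted in Section 4, and all proofs are in the Appendix.

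## 2. The family of estimators

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent and identically distributed. Write $f_X$ for the covariate density, and $F(y|x)$ and $f(y|x)$ for the conditional distribution and density functions. Fix $0<\beta<1$ and an interior point $x$, and let $q(x)$ be the conditional $\beta$-quantile.

Let $K$ and $g$ be kernels, and let $G$ be the distribution function of $g$. For $\sigma\ge0$ put
$$\rho_\sigma(y)=\int\rho(y+\sigma v)g(v)\,dv,\qquad \rho(y)=y\{\beta-I(y<0)\}.$$
With $U_i=(X_i-x)/h$, $z(u)=(1,u,\dots,u^p)^T$ and $Z_i=z(U_i)$, let $\hat\theta=(\hat\theta_0,\dots,\hat\theta_p)^T$ be any measurable minimiser of the convex function
$$L(t)=\sum_{i=1}^nK(U_i)\,\rho_\sigma(Y_i-t^TZ_i).\tag{2.1}$$
For $p=1$ and $\sigma>0$, $\hat\theta_0$ is the estimator of Jones and Yu (2007). For $\sigma=0$ it is the check function estimator.

With positive probability the window holds too few points to determine the fit, or only a few nearly coincident ones. Unconditional moments therefore need a safeguard, as they do for least squares (Seifert and Gasser, 1996). We let $\hat\mu$ be $\hat\theta_0$ truncated to $[-nh,nh]$, and define
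$$\mathrm{MSE}(h,\sigma)=E\{\hat\mu-q(x)\}^2,\qquad N=nhf_X(x).$$

## 3. The improved mean squared error expansion

### 3.1. The earlier approximation

Write $f,f',f''$ for $f(y|x)$ and its $y$-derivatives at $y=q(x)$. Let $\mu_2(\cdot)$ denote the second moment of a kernel, and put
$$B=\beta(1-\beta),\qquad R_0=\int K^2,\qquad \kappa=\int G(1-G).$$
For $p=1$ and bandwidths proportional to powers of $n$, Theorem 1 of Jones and Yu (2007) gives the MSE as
$$\frac{\{\mu_2(K)F^{20}h^2+\mu_2(g)f'\sigma^2\}^2}{4f^2}+\frac{R_0(B-\kappa f\sigma)}{Nf^2}+o\Big(h^4+\sigma^4+\frac\sigma N\Big).\tag{3.1}$$
Here $F^{20}$ is the second partial derivative of $F(y|x)$ in $x$, evaluated at $y=q(x)$.

The bias in (3.1) cannot be right for this estimator. Adding a linear function of $X_i$ to each $Y_i$ leaves $\hat\theta_0-q(x)$ unchanged, but it changes $F^{20}$. There is also a difficulty with the remainder: when $h\asymp n^{-1/5}$, an error of $o(h^4)$ can swamp the variance reduction.

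### 3.2. Theory

We use the following conditions, in which $s\ge2$ is an integer.

(1) For covariate values near $x$ and all real $y$, the functions $f_X$, $F(\cdot|\cdot)$ and $f(\cdot|\cdot)$, and their partial derivatives up to order $s$, are bounded and continuous.

(2) $f_X(x)>0$ and $f>0$.

(3) $K$ and $g$ are bounded symmetric densities, $K$ vanishes outside $[-1,1]$, and $\int|v|^sg(v)\,dv<\infty$.

(4) There is an open interval on which $K$ is positive and real analytic, and on which $1/K$ is not a polynomial of degree at most $p$.

(4′) $g$ is positive and continuously differentiable on some open interval, and $N\sigma\ge C_0\log N$ for a sufficiently large constant $C_0$.

Conditions (4) and (4′) are alternatives. Condition (4) holds for the Epanechnikov, biweight, triweight, tricube and triangular kernels, and places no restriction on $\sigma$. Condition (4′) places no further restriction on $K$. Throughout, $c$ and $C$ denote positive constants that do not depend on $n$, $h$ or $\sigma$.

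**Theorem 1.** *Let $p\ge0$ and assume Conditions (1)–(3). Assume either (4), and set $M=N$, or (4′), and set $M=N\sigma$. There are functions $\mathcal B$ and $\mathcal V$ of $(h,\sigma,\epsilon)$, $s$ times continuously differentiable near the origin of $\mathbb R^3$ and even in $\epsilon$, such that*
$$\big|E\hat\mu-q(x)-\mathcal B(h,\sigma,N^{-1/2})\big|+\big|\mathrm{Var}(\hat\mu)-N^{-1}\mathcal V(h,\sigma,N^{-1/2})\big|\le Ce^{-cM}$$
*whenever $0<h\le c$, $0\le\sigma\le c$ and $N\ge C$. In particular, if (1) and (3) hold for every $s$, and (2) and (4) hold, then for every $k$ there is a polynomial $P_k$ such that*
$$\mathrm{MSE}(h,\sigma)=P_k(h,\sigma,N^{-1})+O\{(h+\sigma+N^{-1})^k\}.$$

A Taylor expansion of the estimating equations produces powers of $1/(N\sigma)$, which suggests a change of behaviour near $\sigma=1/N$. Under Condition (4) no such powers survive in the MSE, at any order.

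To make the first terms explicit for $p=1$, put $\alpha=\frac12-\beta$, $f_1=f'/f^2$, $f_2=f''/f^3$ and
$$R_1=\int\frac{u^2K^2(u)}{\mu_2(K)}du,\quad R=R_0+R_1,\quad Q=R_0^2+R_1^2,\quad T=\int\Big\{1+\frac{u^2}{\mu_2(K)}\Big\}K^3(u)\,du.$$
Let $\nu_j=f_X^{(j)}(x)/f_X(x)$, and define $\tilde\nu_j$ in the same way from the function $x\mapsto f_X(x)f\{q(x)|x\}$. The coefficients are
$$b_1=\tfrac12\mu_2(K)q''(x),\qquad b_2=-\tfrac12\mu_2(g)f'/f,\qquad b_3=R(\alpha-\tfrac12Bf_1)/f,$$
$$v_1=\mu_2(K)\big\{BR_0(2\tilde\nu_1^2-\tilde\nu_2)+BR_1(\tfrac12\nu_2-2\nu_1\tilde\nu_1+\tilde\nu_1^2)+\alpha fq''(x)(R_0-R_1)\big\},$$
$$\begin{aligned}v_2={}&-\tfrac16T+\alpha^2(3Q+2R_0R-2T)+\alpha Bf_1(2T-5R_0R-3Q)\\&+B^2f_1^2(3R_0R+\tfrac12Q)-B^2f_2R_0R.\end{aligned}$$

**Theorem 2.** *Let $p=1$. Assume Conditions (1)–(3) with $s=2$, and either (4) or (4′). If $h\to0$, $0\le\sigma\to0$ and $nh\to\infty$, then*
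$$\begin{aligned}\mathrm{MSE}(h,\sigma)={}&\Big(b_1h^2+b_2\sigma^2+\frac{b_3}N\Big)^2+\frac1{Nf^2}\Big\{R_0(B-\kappa f\sigma)+v_1h^2+\frac{v_2}N\Big\}\\&+o\Big(h^4+\sigma^4+\frac\sigma N+\frac1{N^2}\Big).\end{aligned}\tag{3.2}$$

The coefficient $b_1$ is the familiar one for the check function estimator (Fan *et al.*, 1994), and $b_3$ is a kernel-weighted counterpart of the formula of Franguridi *et al.* (2020). As an example of $v_2$, the median of a normal response with Epanechnikov $K$ gives $v_2=27\pi/350-1/10$.

Theorem 2 confirms that (3.1) fails. Take $Y=X+\varepsilon$ with $X$ uniform and $\varepsilon$ independent standard normal, and let $\beta\ne\frac12$, $h=n^{-1/6}$ and $\sigma=h^2$. Then (3.2) is $o(h^4)$, whereas (3.1) is of exact order $h^4$.

Formula (3.1) is the one Yu and Jones (1998) gave for their earlier double kernel estimator. Its difference from (3.2) offers an asymptotic reason for preferring the later estimator. Suppose $Y=m(X)+\varepsilon$ with independent symmetric errors, so that $-F^{20}/f=m''-m'^2f'/f$. Summed over the levels $\beta$ and $1-\beta$, the squared bias in (3.1) exceeds $(b_1h^2+b_2\sigma^2)^2$ by
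$$\tfrac12(f'/f)^2\mu_2(K)m'^2h^2\{\mu_2(K)m'^2h^2+2\mu_2(g)\sigma^2\}\ge0.$$

### 3.3. Bandwidth selection

Because the functions in Theorem 1 are differentiable in $\sigma$, remainders that do not involve $\sigma$ cancel when the estimator is compared with the check function estimator.

**Corollary.** *In the setting of Theorem 2 with Condition (4),*
$$\begin{aligned}\mathrm{MSE}(h,\sigma)-\mathrm{MSE}(h,0)={}&2b_1b_2h^2\sigma^2+b_2^2\sigma^4-\frac{R_0\kappa\sigma}{fN}\\&+o\Big(h^2\sigma^2+\sigma^4+\frac\sigma N\Big)+O(e^{-cN}).\end{aligned}\tag{3.3}$$

Suppose that $h\asymp n^{-1/5}$ and that the two biases reinforce each other, so $b_1b_2>0$. Minimising (3.3) shows that the asymptotically best vanishing bandwidth is
$$\sigma^*=\frac{R_0\kappa}{4fb_1b_2Nh^2}\asymp n^{-2/5}.$$
For fixed $k>0$, the choice $\sigma=k\sigma^*$ changes the MSE by
$$\{k^2-2k+o(1)\}\frac{R_0^2\kappa^2}{8f^2b_1b_2N^2h^2}.$$
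The second kernel thus helps for $k<2$ and harms for $k>2$. The greatest gain is of order $n^{-6/5}$, far below the remainder in (3.1).

### 3.4. The uniform kernel

The uniform $K$ violates Condition (4), and for it the behaviour does change near $\sigma=1/N$.

**Theorem 3.** *Let $p=1$ and $K=\frac12$ on $[-1,1]$. Assume Conditions (1)–(3) with $s=2$. Let $g$ be positive and continuously differentiable on $(-1,1)$ and zero elsewhere. If $h\to0$, $0\le\sigma\to0$ and $nh\to\infty$, then (3.2) holds after adding to its right-hand side*
$$-\frac1{4\pi^2f^2N^2}\sum_{k\ge1:\ k\beta\in\mathbb Z}\frac1{k^2}\exp\Big[-2fN\sigma\int\{1-\cos2\pi kG(v)\}\,dv\Big].\tag{3.4}$$

The sum is empty for irrational $\beta$. If $\beta$ has denominator $k_0$ in lowest terms, (3.4) equals $-1/(24k_0^2f^2N^2)$ at $\sigma=0$ and dies away as $N\sigma\to\infty$. The coefficient of $N^{-2}$ is then not a polynomial in $N\sigma$. Hence the power series of Theorem 1 does not exist, and Condition (4) cannot simply be dropped.

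## 4. Closing remarks

We suggest using (3.2) in place of (3.1). In particular, plug-in rules for $h$ should be based on $q''$ rather than $F^{20}$.

The results are pointwise and concern deterministic bandwidths and compactly supported $K$. A non-uniform kernel that fails Condition (4) is covered only under Condition (4′). We have not studied the effect of estimating $\sigma^*$.

## References

Almudevar, A., Field, C. and Robinson, J. (2000) The density of multivariate M-estimates. *Ann. Statist.*, **28**, 275–297.

Azzalini, A. (1981) A note on the estimation of a distribution function and quantiles by a kernel method. *Biometrika*, **68**, 326–328.

De Angelis, D., Hall, P. and Young, G.A. (1993) Analytical and bootstrap approximations to estimator distributions in $L^1$ regression. *J. Amer. Statist. Assoc.*, **88**, 1310–1316.

Fan, J., Hu, T.-C. and Truong, Y.K. (1994) Robust non-parametric function estimation. *Scand. J. Statist.*, **21**, 433–446.

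Fernandes, M., Guerre, E. and Horta, E. (2021) Smoothing quantile regressions. *J. Bus. Econ. Statist.*, **39**, 338–357.

Franguridi, G., Gafarov, B. and Wüthrich, K. (2020) Bias correction for quantile regression estimators. arXiv:2011.03073.

He, X., Pan, X., Tan, K.M. and Zhou, W.-X. (2023) Smoothed quantile regression with large-scale inference. *J. Econometrics*, **232**, 367–388.

Jones, M.C. and Yu, K. (2007) Improved double kernel local linear quantile regression. *Statist. Modelling*, **7**, 377–389.

Kaplan, D.M. and Sun, Y. (2017) Smoothed estimating equations for instrumental variables quantile regression. *Econometric Theory*, **33**, 105–157.

Koenker, R. and Bassett, G. (1978) Regression quantiles. *Econometrica*, **46**, 33–50.

Lee, T.-H., Ullah, A. and Wang, H. (2017) The second-order bias and MSE of quantile estimators. Working paper, University of California, Riverside.

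Mammen, E., Van Keilegom, I. and Yu, K. (2019) Expansion for moments of regression quantiles with applications to nonparametric testing. *Bernoulli*, **25**, 793–827.

Nummelin, E. (1978) A splitting technique for Harris recurrent Markov chains. *Z. Wahrsch. Verw. Gebiete*, **43**, 309–318.

Portnoy, S. (2012) Nearly root-$n$ approximation for regression quantile processes. *Ann. Statist.*, **40**, 1714–1736.

Seifert, B. and Gasser, T. (1996) Finite-sample variance of local polynomials: analysis and solutions. *J. Amer. Statist. Assoc.*, **91**, 267–275.

Skovgaard, I.M. (1990) On the density of minimum contrast estimators. *Ann. Statist.*, **18**, 779–789.

Stein, E.M. (1993) *Harmonic Analysis*. Princeton: Princeton University Press.

Yu, K. and Jones, M.C. (1998) Local linear quantile regression. *J. Amer. Statist. Assoc.*, **93**, 228–237.

## Appendix: proofs

We express the law of $\hat\theta$ through the score and its Jacobian, following Skovgaard (1990) and Almudevar *et al.* (2000). The Cauchy–Binet formula is used in a related way by Portnoy (2012), and the marking in Lemma 2 is the standard splitting device (cf. Nummelin, 1978). The key point is that each observation enters the Jacobian determinant only linearly, so every factor $1/\sigma$ integrates out.

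### A.1. Preliminaries

Shift the response so that $q(x)=0$. Of the truncation we use only that it is inactive near zero and gives $|\hat\mu|\le CN$. Put
$$d=p+1,\qquad w(u)=K(u)z(u),\qquad \hbar=hf_X(x),\qquad \nu(u)=f_X(x+hu)/f_X(x).$$
Let $\Psi_i(t)=G\{(t^TZ_i-Y_i)/\sigma\}$, read as $I(Y_i\le t^TZ_i)$ if $\sigma=0$. Then
$$S(t)=\sum_iw(U_i)\{\Psi_i(t)-\beta\}$$
is a subgradient of $L$. For $\sigma>0$ it is the gradient and is Lipschitz, with derivative almost everywhere
$$H(t)=\sum_iK(U_i)Z_iZ_i^T\sigma^{-1}g\{(t^TZ_i-Y_i)/\sigma\}.$$

With $\ell=\mathrm i\xi^Tw(u)$, define
$$\gamma(\xi,t)=\int_{-1}^1\Big[e^{-\beta\ell}-1+\ell\int e^{\{G(v)-\beta\}\ell}F(t^Tz-\sigma v|x+hu)g(v)\,dv\Big]\nu(u)\,du,$$
$$\Gamma(\xi,t)=\int_{-1}^1Kzz^T\int e^{\{G(v)-\beta\}\ell}f(t^Tz-\sigma v|x+hu)g(v)\,dv\ \nu(u)\,du.$$
These make sense for small $h$ and $\sigma$ of either sign. By (1) and (3), they and all their $\xi$-derivatives are $C^s$ in $(\xi,t,h,\sigma)$.

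The identity $e^{\ell G(y)}=1+\ell\int_{-\infty}^ye^{\ell G(v)}g(v)\,dv$ shows that one summand of $S(t)$ has characteristic function $1+\hbar\gamma$. By Cauchy–Binet, $\det H=\sum_{|I|=d}\Delta_I$, where
$$\Delta_I=\det(Z_i:i\in I)^2\prod_{i\in I}K(U_i)\sigma^{-1}g\{(t^TZ_i-Y_i)/\sigma\}\ge0.$$
For independent copies $(Z_i,k_i)$ of a vector and a complex scalar, expanding the determinants gives $E\{\det(Z_1,\dots,Z_d)^2\prod k_i\}=d!\det E(k_1Z_1Z_1^T)$. Hence, for $\sigma>0$,
$$\Phi(\xi,t):=E\{\det H(t)\,e^{\mathrm i\xi^TS(t)}\}=\frac{n!}{(n-d)!}\hbar^d\det\Gamma\,(1+\hbar\gamma)^{n-d}.\tag{A.1}$$
In particular, $E\det H(t)\le CN^d$.

Let $\bar S(t)=-\mathrm i\nabla_\xi\gamma(0,t)=ES(t)/N$, whose derivative is $D(t)=\Gamma(0,t)$. For small $\xi$ put
$$\Lambda=\hbar^{-1}\log(1+\hbar\gamma)=\int_0^1\frac{\gamma\,da}{1+a\hbar\gamma},\qquad \Sigma(\xi,t)=-2\int_0^1(1-a)\nabla_\xi^2\Lambda(a\xi,t)\,da.$$
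Then
$$\Lambda(\xi,t)=\mathrm i\xi^T\bar S(t)-\tfrac12\xi^T\Sigma(\xi,t)\xi.\tag{A.2}$$

When $\xi,t,h,\sigma$ all vanish, $\bar S=0$, $D=D_0:=f\int Kzz^T$ and $\Sigma=B\int ww^T$. Both matrices are positive definite. Choose $\eta>0$ so that the joint density is bounded below for $|y|\le2\eta$ and covariates near $x$. Then choose $\delta<1$ so small that, for $|\xi|,|t|,|h|,|\sigma|\le\delta$ and $|u|\le1$,
$$|t^Tz(u)|\le\eta/2,\qquad|\hbar\gamma|\le\tfrac12,\qquad D(t)\ge cI,\qquad\mathrm{Re}\,\Sigma(\xi,t)\ge cI.$$

The implicit function theorem gives a $C^s$ root $\theta=\theta(h,\sigma)$ of $\bar S$ with $\theta(0,0)=0$. We take $h$ and $\sigma$ small enough that $|\theta|\le\delta/8$. Fix a smooth even $\omega:\mathbb R^d\to[0,1]$ that equals one within radius $\delta/4$ and zero beyond radius $\delta/2$.

### A.2. Three lemmas

**Lemma 1.** *With probability at least $1-Ce^{-cN}$, every minimiser of $L$ has norm at most $\delta/8$.*

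*Proof.* Consider the $2d$ points $t=\pm aD_0^{-1}e_j$, where the $e_j$ are the coordinate vectors. For $a$ small, and then $h,\sigma$ small, each satisfies $|\bar S(t)\mp ae_j|_1\le a/4$. The summands of $S(t)$ are bounded and have total variance $O(N)$. By Bernstein's inequality, $|S(t)/N\mp ae_j|_1\le a/2$ at all these points with the stated probability.

Convexity gives $\hat\theta^TS(t)\le t^TS(t)$. Choosing $j$ and the sign so that $\pm\hat\theta_j=|\hat\theta|_\infty$, we obtain $|\hat\theta|_\infty\le3|t|_\infty$. This suffices for small $a$. ∎

Suppose the law of $(U,Y)$ is written as a mixture of two components. Call the observations drawn from the first component *marked*, and let $\chi(\xi,t)$ be the characteristic function of $w(U)\{\Psi(t)-\beta\}$ for a marked observation.

**Lemma 2.** *The set $\{|t|\le3\delta/4\}$ is covered by one open ball under (4), and by $O(\sigma^{-d})$ open balls under (4′), such that for each ball $\mathcal O$ there is a marking, of probability $c_0M/n$ with $c_0>0$ constant, satisfying:*

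*(a) $|\chi(\xi,t)|\le C(1+|\xi|)^{-c}$ for $t\in\bar{\mathcal O}$;*

*(b) almost surely, if at least $d$ observations are marked and $L$ has a minimiser in $\bar{\mathcal O}$, then $L$ has no other minimiser.*

*Proof under (4).* Take $\mathcal O=\{|t|<\delta\}$. For a marked observation, let $U$ be uniform on a compact subinterval $J$ of the interval in (4). Let $Y$ be independent of $U$, with a fixed $C^1$ density $k$ supported in $[\eta,2\eta]$. The density of $(U,Y)$ is at least $ch$ on this rectangle, so the marking exists. Also $\Psi(t)\le\beta/2$ for marked observations when $\sigma$ is small. We have
$$\chi=\frac1{|J|}\int_{\eta/2}^{5\eta/2}\int_J\exp[\mathrm i\{G(-y/\sigma)-\beta\}\xi^Tw(u)]\,k\{y+t^Tz(u)\}\,du\,dy.$$

For each unit vector $e$, the function $e^Tw$ is analytic and non-constant on $J$. By compactness, $J$ splits into finitely many intervals such that, on each one and for each $e$, some derivative of $e^Tw$ of bounded order $j\ge1$ has modulus at least $c$. Van der Corput's lemma (Stein, 1993, Chapter VIII) states that
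$$\Big|\int e^{\mathrm i\lambda\varphi}\psi\Big|\le C|\lambda|^{-1/j}\|\psi\|_{C^1}$$
on a bounded interval where $|\varphi^{(j)}|\ge c$. For $j=1$ this follows by integrating by parts, since our $\varphi''$ is bounded. Applying it to the inner integral proves (a).

For (b), let $t\in\bar{\mathcal O}$ and $t'\ne t$ be minimisers. There are subgradients $a_i-\beta$ of $y\mapsto\rho_\sigma(Y_i-y)$ at $t^TZ_i$ such that $\sum(a_i-\beta)w(U_i)=0$. Consider only indices with $K(U_i)>0$, and let $I$ consist of those with $(t'-t)^TZ_i=0$. Their $U_i$ are distinct, so $|I|\le p$.

Since $L$ is constant on $[t,t']$, each summand coincides there with its supporting line. Thus, for $i\notin I$, $a_i$ lies in the countable set $\mathcal F$ consisting of $0$, $1$ and the values of $G$ on its intervals of constancy. Some marked $j$ lies outside $I$, and it has $a_j\ne\beta$ and $U_j\in J$.

Define $e$ by $e^Tz(u)=u^{p-|I|}\prod_{i\in I}(u-U_i)$. Then
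$$\sum_{i\notin I}(a_i-\beta)\,e^Tw(U_i)=0.$$
Fix $I$, $j$ and the $a_i$, and condition on all covariates except $U_j$. The equation has finitely many solutions $U_j\in J$, so it has probability zero. A countable union proves (b).

*Proof under (4′).* Let $g$ be positive and $C^1$ near $[v_0-2a,v_0+2a]$. Use balls of radius $c\sigma$, so that $|(t-t^*)^Tz(u)|\le a\sigma$ on the ball with centre $t^*$. For a marked observation, take $U$ uniform on a set $\{K\ge c\}$ of positive measure. Take $Y=t^{*T}z(U)-\sigma V$, with $V$ independent and uniform on $[v_0-a,v_0+a]$. This law has density $O(1/\sigma)$, so the marking exists.

Integration by parts in $V$ gives $|\chi|\le E\min\{1,C/|\xi^Tz(U)|\}$. For $p\ge1$, unit $e$ and $b>0$, the set $\{|u|\le1:|e^Tz(u)|\le b\}$ has measure $O(b^{1/p})$. This gives (a), the case $p=0$ being immediate. Any $d$ marked observations make $L$ strictly convex near $\bar{\mathcal O}$, which gives (b). ∎

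**Lemma 3.** *Let $\sigma>0$. If $\phi$ is continuous, $|\phi|\le1$ and $\phi$ vanishes outside $\{|t|\le3\delta/4\}$, then*
$$E\phi(\hat\theta)=(2\pi)^{-d}\iint\phi(t)\,\omega(\xi)\,\Phi(\xi,t)\,d\xi\,dt+O(e^{-cM}).$$

*Proof.* Powers of $N$, and under (4′) of $1/\sigma\le N$, can be absorbed into $e^{-cM}$. By a partition of unity we may therefore suppose that $\phi$ is supported in one ball $\mathcal O$ of Lemma 2.

Let $A$ be the event that at least $c_0M/2$ observations are marked, so that $P(A^c)\le Ce^{-cM}$. Put $\Phi_A=E(1_A\det H\,e^{\mathrm i\xi^TS})$. In the term containing $\Delta_I$, condition on all the marks and on the observations in $I$. This gives the first of the bounds
$$|\Phi_A|\le CN^d|\chi|^{c_0M/2-d},\qquad|\Phi-\Phi_A|\le CN^de^{-cM}.\tag{A.3}$$
The second holds because $A^c$ forces fewer than $c_0M/2$ marks outside $I$, an event independent of $\Delta_I$.

Every characteristic function satisfies $1-|\chi(2\xi)|^2\le4\{1-|\chi(\xi)|^2\}$. With Lemma 2(a), this gives $|\chi|\le1-c$ for $|\xi|\ge\delta/4$. Consequently $\Phi_A$ is integrable in $\xi$, uniformly in $t$, and
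$$\int(1-\omega)|\Phi_A|\,d\xi\le Ce^{-cM}.\tag{A.4}$$

Let $\varphi_a$ be the $N(0,a^2I)$ density. The area formula for Lipschitz maps gives
$$\int\phi(t)\det H(t)\,\varphi_a\{S(t)\}\,dt=\int\varphi_a(y)\sum_{t:S(t)=y}\phi(t)\,dy.$$
Each set $\{S=y\}$ is convex, being the set of minimisers of $L(t)-y^Tt$. For almost every $y$ it meets $\mathcal O$ in finitely many points, hence in at most one. So the right-hand side is bounded by one.

On $A$, the right-hand side tends to $\phi(\hat\theta)$ almost surely as $a\to0$. Indeed, if $L$ has a minimiser in $\bar{\mathcal O}$, it is unique, and the minimisers of $L(t)-y^Tt$ exist for small $y$ and converge to it. Otherwise $S$ is bounded away from zero on $\bar{\mathcal O}$, and both the limit and $\phi(\hat\theta)$ vanish.

Writing $\varphi_a$ as a Fourier integral and using dominated convergence yields
$$E\{1_A\phi(\hat\theta)\}=(2\pi)^{-d}\iint\phi(t)\,\Phi_A(\xi,t)\,d\xi\,dt.\tag{A.5}$$
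Now apply (A.3) and (A.4). ∎

### A.3. Proof of Theorem 1

First let $\sigma>0$. Apply Lemma 3 to $\phi(t)=\omega(t-\theta)(t_0-\theta_0)^j$ for $j=0,1,2$. On the event of Lemma 1, $\phi(\hat\theta)=(\hat\mu-\theta_0)^j$. The complementary event contributes $O(N^2e^{-cN})$.

Substitute $t=\theta+\epsilon\tau$ and $\xi=\epsilon\zeta$, with $\epsilon=N^{-1/2}$. By (A.1) and (A.2),
$$E(\hat\mu-\theta_0)^j=\epsilon^jm_j+O(e^{-cM}),\qquad m_j(h,\sigma,\epsilon)=\int\tau_0^j\,\Pi(\tau)\,d\tau,\tag{A.6}$$
where
$$\Pi(\tau)=\frac{\prod_{k=0}^{d-1}(1-k\hbar\epsilon^2)}{(2\pi)^d}\int\omega(\epsilon\tau)\omega(\epsilon\zeta)\frac{\det\Gamma}{(1+\hbar\gamma)^d}\exp\big(\mathrm i\zeta^T\bar D\tau-\tfrac12\zeta^T\Sigma\zeta\big)\,d\zeta.\tag{A.7}$$
Here $\gamma,\Gamma,\Sigma$ are evaluated at $(\epsilon\zeta,\theta+\epsilon\tau)$, and $\bar D=\int_0^1D(\theta+a\epsilon\tau)\,da$.

Now regard $h,\sigma,\epsilon$ in (A.7) as free real variables near zero. Differentiating up to $s$ times in them produces finitely many terms, each a monomial in $\tau$ times an integral $\int e^{\mathrm i\zeta^T\bar D\tau}\psi(\zeta)\,d\zeta$. Since $\mathrm{Re}\,\Sigma\ge cI$ on the support of the cut-offs, every $\zeta$-derivative of $\psi$ is $O(e^{-c|\zeta|^2})$, uniformly in $\tau,h,\sigma,\epsilon$. Also $|\bar D\tau|\ge c|\tau|$ there.

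Repeated integration by parts in $\zeta$ therefore bounds each term by $C_k(1+|\tau|)^{-k}$ for every $k$. By dominated convergence, $m_j$ is $C^s$. Changing the signs of $\epsilon$, $\tau$ and $\zeta$ together shows that $m_j(h,\sigma,-\epsilon)=(-1)^jm_j(h,\sigma,\epsilon)$.

Next let $\sigma=0$, under (4). By Lemmas 1 and 2(b), the minimiser is unique outside an event of probability $Ce^{-cN}$. Since $|\rho_\sigma-\rho|\le C\sigma$, a unique minimiser is the limit of the smoothed minimisers as $\sigma\downarrow0$ with $n$ and $h$ fixed. Bounded convergence extends (A.6) to $\sigma=0$.

The theorem follows with $\mathcal B=\theta_0+\epsilon m_1$ and $\mathcal V=m_2-m_1^2$. Its last assertion is Taylor's theorem, the odd powers of $\epsilon$ being absent. ∎

### A.4. Proofs of Theorem 2 and the Corollary

By (A.6),
$$\mathrm{MSE}=\theta_0^2+2\theta_0\epsilon m_1+\epsilon^2m_2+O(e^{-cM}),\tag{A.8}$$
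and $e^{-cM}=o(N^{-2})$. Write $\mu_2=\mu_2(K)$.

*The root.* By the symmetry of $g$, $\theta$ is even in $\sigma$. At $h=0$ we have $\theta_1=0$ and $\int F(\theta_0-\sigma v|x)g(v)\,dv=\beta$. Hence $\partial_\sigma^2\theta_0(0,0)=2b_2$, and
$$\theta_0(h,\sigma)-\theta_0(h,0)=\{b_2+o(1)\}\sigma^2.\tag{A.9}$$
At $\sigma=0$, the point $t=(b_1h^2,q'h)^T$ satisfies
$$t^Tz(u)-q(x+hu)=\tfrac12q''h^2(\mu_2-u^2)+o(h^2).\tag{A.10}$$
Since $\int Kz(\mu_2-u^2)=0$, it has $\bar S(t)=o(h^2)$. Therefore $\theta(h,0)=t+o(h^2)$.

*The terms at $\epsilon=0$.* Here $\Pi$ is the centred normal density with covariance $D^{-1}\Sigma D^{-1}$, where $D=D(\theta)$ and
$$\Sigma=\int ww^T\Big[\beta^2+2\int\{G(v)-\beta\}F(\theta^Tz-\sigma v|x+hu)g(v)\,dv\Big]\nu\,du.$$
Both $\theta$ and $D$ are even in $\sigma$, and $2\int vGg=\kappa$. Hence $\partial_\sigma m_2(0,0,0)=-R_0\kappa/f$.

At $\sigma=0$, (A.10) gives
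$$D_{00}/f=1+\tfrac12\mu_2\tilde\nu_2h^2+o(h^2),\qquad D_{01}/f=\mu_2\tilde\nu_1h+o(h),\qquad D_{11}/f=\mu_2+o(1),$$
$$\Sigma_{00}=BR_0+\mu_2\{\tfrac12BR_1\nu_2+\alpha fq''(R_0-R_1)\}h^2+o(h^2),$$
$$\Sigma_{01}=B\mu_2R_1\nu_1h+o(h),\qquad\Sigma_{11}=B\mu_2R_1+o(1).$$
Multiplying out, $f^2m_2(h,0,0)=BR_0+v_1h^2+o(h^2)$.

*The terms in $\epsilon$.* By parity and $C^2$ regularity, it remains to find $\partial_\epsilon m_1$ and $\frac12\partial_\epsilon^2m_2$ at the origin. Set $h=\sigma=0$. Rescale the response so that $f=1$, and the slope so that $z=(1,u/\sqrt{\mu_2})^T$. Then
$$\int Kzz^T=I,\qquad\int K^2zz^T=\mathrm{diag}(R_0,R_1),\qquad\int K^3zz^T=\mathrm{diag}(T_0,T_1),$$
with $T_0+T_1=T$.

Put $\lambda=\mathrm i\zeta$, $\ell=\lambda^Tw$, $r=\tau^Tz$ and $\beta_2=\alpha^2+\frac1{12}$. Using $\int e^{(G-\beta)\ell}g=1+\alpha\ell+\frac12\beta_2\ell^2+\cdots$, we find $\Gamma=I+\epsilon\Gamma_1+\epsilon^2\Gamma_2+o(\epsilon^2)$, where
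$$\Gamma_1=\int Kzz^T(\alpha\ell+f_1r),\qquad\Gamma_2=\int Kzz^T(\tfrac12\beta_2\ell^2+\alpha f_1r\ell+\tfrac12f_2r^2).$$
Expanding $\gamma$ in the same way shows that the integrand of (A.7) is
$$e^{A_0}\{1+\epsilon A_1+\epsilon^2(A_2+\tfrac12A_1^2)+o(\epsilon^2)\},$$
where $A_0=\sum_j(\tau_j\lambda_j+\frac12BR_j\lambda_j^2)$ and
$$A_1=\int(\tfrac13\alpha B\ell^3+\alpha r\ell^2+\tfrac12f_1r^2\ell)+\mathrm{tr}\,\Gamma_1,$$
$$A_2=\int(\tfrac18B\beta_2\ell^4+\tfrac12\beta_2r\ell^3+\tfrac12\alpha f_1r^2\ell^2+\tfrac16f_2r^3\ell)+\mathrm{tr}\,\Gamma_2-\tfrac12\mathrm{tr}\,\Gamma_1^2.$$

For a polynomial $P$ in $(\tau,\lambda)$, let $\langle P\rangle=(2\pi)^{-2}\int\{\int Pe^{A_0}d\zeta\}d\tau$. Integration by parts gives
$$\langle\lambda_jP\rangle=-\langle\partial_{\tau_j}P\rangle,\qquad\langle\tau_jP\rangle=\langle(BR_j\partial_{\tau_j}-\partial_{\lambda_j})P\rangle.$$
So $\langle\cdot\rangle$ obeys the Gaussian moment rules, the only non-zero covariances being $\langle\tau_j^2\rangle=BR_j$ and $\langle\tau_j\lambda_j\rangle=-1$. In particular,
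$$\langle\ell^2\rangle=0,\qquad\langle r\ell\rangle=-K|z|^2,\qquad\langle r^2\rangle=B(R_0+R_1z_1^2).$$

Since $m_0(h,\sigma,0)=1$, (A.6) with $j=0$ forces $\langle A_2+\frac12A_1^2\rangle=0$. Let $V_0=BR_0$ and $\partial=V_0\partial_{\tau_0}-\partial_{\lambda_0}$, so that $\partial r=V_0$ and $\partial\ell=-K$. Then, at the origin,
$$\partial_\epsilon m_1=\langle\partial A_1\rangle,\qquad\tfrac12\partial_\epsilon^2m_2=\langle(\partial A_1)^2\rangle+\langle A_1\partial^2A_1\rangle+\langle\partial^2A_2\rangle.$$

Direct differentiation gives
$$\partial A_1=\sum_j\{\alpha B(R_0R_j-T_j)\lambda_j^2+(f_1V_0-2\alpha R_j)\tau_j\lambda_j-\tfrac12f_1\tau_j^2+f_1V_0-\alpha R_j\},$$
whence $\langle\partial A_1\rangle=b_3$. Under the moment rules, $k_1\lambda_j^2+k_2\tau_j\lambda_j-\frac12f_1\tau_j^2$ has variance $k_2^2+2f_1BR_jk_2-2f_1k_1+\frac12f_1^2B^2R_j^2$. Hence
$$\begin{aligned}\langle(\partial A_1)^2\rangle={}&b_3^2+4\alpha^2Q+\alpha Bf_1(2T-6R_0R-4Q)\\&+B^2f_1^2(2R_0^2+2R_0R+\tfrac12Q).\end{aligned}$$

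Next, $\partial^2A_1$ is $2R_0(\alpha-Bf_1)\tau_0$ plus a multiple of $\lambda_0$. Also $\langle\tau_0A_1\rangle=b_3$ and $\langle\lambda_0A_1\rangle=0$. Thus
$$\langle A_1\partial^2A_1\rangle=R_0R(2\alpha^2-3\alpha Bf_1+B^2f_1^2).$$

Finally, the three parts of $A_2$ contribute to $\langle\partial^2A_2\rangle$, respectively,
$$-3\beta_2T+\alpha f_1(4V_0R+BQ)-f_2V_0(2V_0+BR),$$
$$\beta_2T-2\alpha f_1V_0R+2f_2V_0^2\qquad\text{and}\qquad-\sum_j(f_1V_0-\alpha R_j)^2.$$

Adding these and restoring the scale, we obtain, as $(h,\sigma,\epsilon)\to0$,
$$m_1=\epsilon\{b_3+o(1)\},\qquad m_2=m_2(h,\sigma,0)+\epsilon^2\{b_3^2+v_2/f^2+o(1)\}.$$
Substitute into (A.8) and use $2h^2/N\le h^4+N^{-2}$. This proves (3.2).

For the Corollary, subtract (A.8) at $\sigma=0$ from (A.8) at $\sigma$. The change in $\theta_0$ is given by (A.9). The change in $m_1$ is $O(\epsilon\sigma)$, because $m_1$ is $C^2$ and vanishes at $\epsilon=0$. The change in $m_2$ is $-\{R_0\kappa/f+o(1)\}\sigma$. Together these give (3.3). ∎

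### A.5. Proof of Theorem 3

If $N\sigma\ge C_0\log N$, Theorem 2 applies and (3.4) is $o(N^{-2})$. Passing to subsequences, we may therefore assume that $N\sigma\le C_0\log N$ and $N\sigma\to\varsigma\in[0,\infty]$. In particular, $\sigma/\epsilon\to0$.

The minimiser is almost surely unique once the window holds two observations. This follows from the argument for Lemma 2(b), since now $\mathcal F=\{0,1\}$ and the function $e^Tw$ used there is non-constant. As in Section A.3, the case $\sigma=0$ follows by approximation, so let $\sigma>0$.

Call an observation marked if it lies in the window, and let $A$ be the event that between $N+2$ and $3N+2$ observations are marked. Then $P(A^c)\le Ce^{-cN}$. Since $\Delta_I=0$ unless both members of $I$ are marked,
$$\Phi_A=n(n-1)\hbar^2\det\Gamma\ E(\chi^W;\,N\le W\le3N),$$
where $W$ is the binomial number of marks among $n-2$ observations. Put $\xi^{(k)}=(4\pi k,0)^T$ for $k\in\mathbb Z$.

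*Bounds on $\Gamma$ and $\chi$.* The inner integral in $\Gamma$ equals
$$\int_0^1e^{(a-\beta)\ell}f\{t^Tz-\sigma G^{-1}(a)|x+hu\}\,da,$$
in which the second factor has total variation $O(\sigma)$. Integrating by parts shows that $\Gamma$ and each of its $\xi$-derivatives are $O\{(1+|\xi_1|)/(1+|\xi_0|)\}$. It also shows that $\Gamma(\xi^{(k)},t)=O(\sigma/|k|)$ for $k\ne0$.

Suppressing the covariate value $x+hu$, $\chi$ is the $\nu$-weighted average over $u$ of
$$\{1-F(t^Tz+\sigma)\}e^{-\beta\ell}+F(t^Tz-\sigma)e^{(1-\beta)\ell}+\sigma\int_{-1}^1f(t^Tz-\sigma v)e^{\{G(v)-\beta\}\ell}dv.$$
Integration by parts in $u$, together with $g\{G^{-1}(\beta)\}>0$, gives $|\chi|\le C|\xi_1|^{-1/2}$. The first two terms together have modulus at most $1-c[1-\cos\{(\xi_0+\xi_1u)/2\}]$. So $|\chi|\le1-c$ whenever $\xi$ is at distance at least $\delta/4$ from every $\xi^{(k)}$.

These bounds make $\Phi_A$ integrable, so (A.5) holds. They also give
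$$\int\Big\{1-\sum_k\omega(\xi-\xi^{(k)})\Big\}|\Phi_A|\,d\xi\le Ce^{-cN}.$$
The piece $k=0$ yields $\Pi$, with exponentially small error. Hence (A.6) holds with $M=N$ and with $\Pi$ replaced by $\Pi+\sum_{k\ne0}\Pi_k$, where
$$\Pi_k(\tau)=(2\pi N)^{-2}\omega(\epsilon\tau)\int\omega(\epsilon\zeta)\,\Phi_A(\xi^{(k)}+\epsilon\zeta,\theta+\epsilon\tau)\,d\zeta.$$

*A dominating bound.* For $|\xi|\le\delta$, reducing $\delta$ if necessary, write
$$\chi(\xi^{(k)}+\xi,t)=e^{-2\pi\mathrm ik\beta}\chi(\xi,t)\{1+\sigma r_k(\xi,t)\}.$$
Thus $\sigma\chi r_k$ is the expectation of $(e^{2\pi\mathrm ik\Psi}-1)e^{\mathrm i\xi^Tw(U)(\Psi-\beta)}$ for a marked observation. Since $\Psi\in\{0,1\}$ except with probability $O(\sigma)$, $r_k$ and its $\xi$-derivatives are bounded uniformly in $k$. Also $|1+\sigma r_k(0,t)|\le1$.

For $\xi=\epsilon\zeta$, $t=\theta+\epsilon\tau$ and $N\le W\le3N$, the following bounds hold for each function and for each of its $\zeta$-derivatives.

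(i) $(1+\sigma r_k)^W=O(e^{C|\zeta|})$, because $N\sigma\epsilon\to0$.

(ii) $\Gamma(\xi^{(k)}+\xi,t)=O\{\epsilon(1+|\zeta|)/|k|\}$.

(iii) $e^{-\mathrm i\zeta^Ty}\chi(\xi,t)^W=O(e^{-c|\zeta|^2})$, where $y=W\epsilon\bar S(t)/\int\nu$ satisfies $|y|\ge c|\tau|$. This follows by expanding $\log\chi$ as in (A.2).

Integration by parts in $\zeta$ now gives $|\Pi_k(\tau)|\le C\epsilon^2k^{-2}(1+|\tau|)^{-5}$.

*The limit.* Use the scaling of Section A.4 and fix $k,\zeta,\tau$. Then $W/N\to2$ and $\chi(\xi,t)^W\to e^{A_0}$ in probability. By the symmetry of $g$,
$$r_k\to\int(e^{2\pi\mathrm ikG}-1)=-\int(1-\cos2\pi kG)=:-\kappa_k<0.$$
Hence $(1+\sigma r_k)^W\to e^{-2\varsigma\kappa_k}$ in probability. Also $Ee^{-2\pi\mathrm ik\beta W}\to I(k\beta\in\mathbb Z)$, and
$$\epsilon^{-1}\Gamma(\xi^{(k)}+\xi,t)\to\frac{e^{-2\pi\mathrm ik\beta}}{4\pi k}\begin{pmatrix}\zeta_0&\zeta_1\\\zeta_1&\zeta_0\end{pmatrix}.$$

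Dominated convergence gives, for $j=1,2$,
$$\epsilon^{-2}\sum_{k\ne0}\int\tau_0^j\,\Pi_k\,d\tau\to-\langle\tau_0^j(\lambda_0^2-\lambda_1^2)\rangle\sum_{k\ne0:\ k\beta\in\mathbb Z}\frac{e^{-2\varsigma\kappa_k}}{16\pi^2k^2}.$$
The bracket equals $0$ for $j=1$ and $2$ for $j=2$. In (A.8), the contribution of $\Pi$ is (3.2), as in Section A.4. Pairing $k$ with $-k$ and restoring the scale shows that the $\Pi_k$ contribute (3.4). ∎
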